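# Filter-and-Forward Achieves the Feedback Capacity of a Class of Gaussian Relay Networks with Noise Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Love and Balakrishnan obtained lower bounds on the capacity of Gaussian relay networks with destination-to-source feedback by combining relay filters with Schalkwijk–Kailath coding. We show that, for a class of noises with memory, no code can improve on this architecture. We consider tree networks in which every node hears the source through independent ARMA noise. Under an explicit condition on the noise spectra and source power, we find the capacity for all relay powers at or above finite thresholds. When the condition holds strictly, the thresholds are exact, even for nonlinear codes. The condition holds at low source power when the inverse noise spectra sum to a function with a unique nondegenerate maximum at frequency $0$ or $\pi$. It also holds at any source power when the destination noise is nonwhite MA(1) and the relays are noisy enough. For one relay with the same nonwhite MA(1) noise shape at both receivers, we find the limit of the capacity at large relay power for all parameters. On one side of an explicit boundary, a single tap attains this limit at finite power. On the other side, longer filters approach it and strictly exceed the known single-tap bound.

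## I. Introduction

Output feedback allows simple linear codes to reach the capacity of a Gaussian link. Schalkwijk and Kailath (SK) showed this for white noise [2], and Butman extended their construction to autoregressive noise [3]. Kim characterized the feedback capacity for stationary noise [4], and Fay and Sabag recently closed a gap in the proof that SK coding attains it for rational spectra [5]. A convex program is available for vector channels, including those with delayed feedback [6].

Much less is known when a relay is added. With independent white noises and no feedback, the cut-set bound of Cover and El Gamal [7] is loose for all nonzero gains [8]. Exact capacities are known when the noises are correlated so that the channel is degraded or reversely degraded [7], [10]. El Gamal, Hassanpour and Mammen [9] showed that amplify-and-forward can achieve capacity if the relay acts *without delay*, because the channel then performs maximal-ratio combining. This is the closest precedent for our result. Our relays are strictly causal, so they cannot form that combination.

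Feedback from the destination to the relay makes the cut-set bound achievable [7]. When the feedback reaches only the source, the capacity is open. Achievable rates were given by Gabbai and Bross [11] and by Bross and Wigger [12], who combined SK coding with an amplifying relay. Agrawal, Love and Balakrishnan [1] extended this to relay filters, ARMA noise and networks, and observed that noise memory can raise the rate. They gave no matching converse.

Here we supply a converse that matches. It rests on a timing constraint: noise at a relay $d$ hops from the destination cannot influence the source for $d+1$ time steps. We give the destination every observation in the network, while retaining these delays at the source. Under a condition that we call *admissibility*, the best input for this enhanced channel uses just one linear combination of the noises, in which each relay's noise is delayed by its hop count. Strictly causal filters can form that combination over the air.

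For example, let the relay and destination noises be independent copies of $0.8\,\epsilon[k]-0.6\,\epsilon[k-1]$, with $\epsilon$ standard white Gaussian noise. Take unit gains and source power $0.6$. Then the feedback capacity is **exactly one bit** for every relay power of at least $0.4$. It is achieved by a relay that transmits half of its previous observation. To our knowledge, these are the first exact capacities for a Gaussian relay channel with independent noises, nonzero gains, a strictly causal relay and feedback to the source alone.

Section II gives the model and defines admissibility. Section III proves the capacity theorem and identifies the critical relay powers. Section IV treats explicit families, and Section V bounds the loss caused by feedback noise. Section VI lists what remains open.

### Notation

Logarithms are natural. Signals vanish at times $k\le0$. The symbol $D$ denotes both the delay operator and a complex variable, and $H^*(D)=H(1/D)$. A filter is *stable* if it is a real power series in $D$ that converges in a neighborhood of the closed unit disc. It is *strictly causal* if it also vanishes at $0$. Norms and inner products of signals are taken over times $1,\dots,N$ unless stated otherwise.

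## II. Mathematical Formulation

### A. Network Model

Node $0$ is the destination, and nodes $1,\dots,m$ are relays. They form a tree rooted at $0$. Relay $i$ transmits to its parent $\pi(i)$ and has depth $d_i$, with $d_0=0$. Every node also hears the source signal $x$. Thus node $i$ receives
$$
u_i=x+\sum_{j:\,\pi(j)=i}v_j+w_i,\qquad y=u_0, \tag{1}
$$
where $v_j$ is the signal sent by relay $j$. This includes the three-terminal channel and the parallel network of [1].

The noises satisfy $g_i(D)w_i=\epsilon_i$, with zero initial conditions as in [1]. The innovations $\epsilon_i[k]$, $k\ge1$, are independent $\mathcal N(0,1)$ variables. Each whitening filter $g_i$ is real and rational, with no zero or pole in the closed unit disc.

A code of length $N$ carries a uniform message $\theta$. The input $x[k]$ is any function of $\theta$ and $y[1],\dots,y[k-1]$. The relay signal $v_i[k]$ is any function of $u_i[1],\dots,u_i[k-1]$. The power constraints are
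$$
E\|x\|^2\le N\rho,\qquad E\|v_i\|^2\le N\gamma_i\rho ,
$$
with $\rho,\gamma_i>0$. We write $C_{\rm FB}(\boldsymbol\gamma)$ for the capacity over all such codes under vanishing average error probability.

Multiplying all signals by $(-1)^k$ replaces each $g_i(D)$ by $g_i(-D)$ and preserves the capacity. Every result below therefore has a mirror image in which frequencies $0$ and $\pi$ are exchanged.

### B. Problem Reformulation

Each hop costs one time step. By (1), $y[k]$ is therefore a function of the samples $(x+w_i)[l]$ with $l\le k-d_i$. Induction on $k$ gives the following property of every code:
$$
x[k]\ \text{is a function of }\theta\text{ and }\{\epsilon_i[l]:\ l\le k-1-d_i,\ 0\le i\le m\}. \tag{2}
$$

For $\xi\in(0,1)$, put $c_i=\xi^{d_i}g_i(\xi)$ and $\Gamma=\sum_{i=0}^m c_i^2$. Our candidate for the capacity is $-\log\xi$, where $\xi$ solves
$$
\rho\,\xi^2\sum_{i=0}^m\xi^{2d_i}g_i(\xi)^2=1-\xi^2. \tag{3}
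$$
A solution exists by continuity. Define
$$
G=\frac1\Gamma\sum_i c_iD^{d_i}g_i,\qquad
\Phi=1+(1-\xi^2)D\,\frac{G-1}{D-\xi},\qquad
M=\Gamma\,\Phi\Phi^*-\Phi(\xi)\sum_i g_ig_i^* . \tag{4}
$$
Since $G(\xi)=1$, the filter $\Phi$ is stable.

*Definition 1.* A solution $\xi\in(0,1)$ of (3) is *admissible* if $\Phi$ has no zero in the closed unit disc and $M\ge0$ on the unit circle. It is *strictly admissible* if, in addition, $M>0$ on the circle.

This is a version, with several outputs and unequal delays, of Kim's optimality conditions for a single link [4].

The candidate scheme is described by the filters
$$
B_i=-\frac{\rho\,\xi\,c_i\,D^{d_i+1}}{1-\xi D},\qquad
T_i=\frac{c_iD^{d_i}g_i}{c_0\,g_0},\qquad
H_i=\frac{T_i}{T_{\pi(i)}}\quad(i\ge1). \tag{5}
$$
Each $H_i$ is stable and strictly causal. Let $\bar x=\sum_iB_i\epsilon_i$. By (3), its variance increases to $\rho$ geometrically fast. Substituting (3) also gives
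$$
F:=1+\sum_iB_ig_i=1-\frac{1-\xi^2}{\xi}\,\frac{DG}{1-\xi D}=\frac{1-D/\xi}{1-\xi D}\,\Phi . \tag{6}
$$

Let $\bar u_i$ and $\bar v_i$ be the signals in (1) when the source sends $\bar x$ and each relay $i$ applies $H_i$. They are sums of stable filters applied to the innovations. Define the *critical powers*
$$
\gamma_i^*=\frac1\rho\lim_{k\to\infty}E\,\bar v_i[k]^2\in(0,\infty).
$$

## III. Noiseless Channel Output Feedback

### A. A Lower Bound on Capacity

We first state the SK construction in the form we need. The idea is standard [2]–[4], [13]. Unlike [1], we do not invert the network's response, so it need not be minimum phase.

**Lemma 1.** *Let the relays use arbitrary stable, strictly causal filters $H_i$. Set $T_0=1$, $T_i=H_iT_{\pi(i)}$, $K=\sum_iT_i$ and $\nu=\sum_iT_iw_i$. Let $B$ be stable and strictly causal. Suppose that, with input $x=B\nu$, the limiting variances of $x$ and $v_i$ are at most $\rho$ and $\gamma_i\rho$. If $\xi_1,\dots,\xi_q$ are distinct zeros of $1+KB$ in the open unit disc, closed under conjugation, then the rate $-\sum_j\log|\xi_j|$ is achievable.*

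*Proof.* The destination receives $y=Kx+\nu$, so the source learns $\nu$ with unit delay. It sends $x=\beta+B\nu$, where the real sequence $\beta$ carries the message and is supported on times $1,\dots,q$. Then $y=K\beta+(1+KB)\nu$. If the scheme ran forever, we would have, almost surely,
$$
\sum_{k\ge1}y[k]\xi_j^k=K(\xi_j)\sum_{k=1}^q\beta[k]\xi_j^k=:\theta_j .
$$
We have $\xi_j\ne0$ and $K(\xi_j)\neq0$. Hence $\beta\mapsto(\theta_j)$ is a real-linear bijection onto the conjugate-symmetric vectors, which have $q$ real coordinates.

Place the messages on a grid in a fixed small box, with spacing $N|\xi_j|^N$ in each coordinate belonging to $\xi_j$. The number of messages is at least a constant times $N^{-q}\prod_j|\xi_j|^{-N}$. Since $Ey[k]^2$ is bounded, truncating the sum at time $N$ causes a root-mean-square error of $O(|\xi_j|^N)$. By Chebyshev's inequality, rounding fails with probability $O(N^{-2})$.

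The noise-driven part of each transmitted signal is zero at time $1$, and its variance never exceeds its limit. This leaves a fixed positive amount of each energy budget unused. That amount covers the contribution of $\beta$ when the box is small enough. ∎

### B. An Upper Bound on Capacity

The next bound also measures how much a code loses by departing from $\bar x$.

**Lemma 2.** *Let $\xi$ be admissible, and put*
$$
\mu=\min_{|D|=1}\frac{\xi^2M}{\Phi(\xi)|\Phi|^2}\ \ge 0 .
$$
*Let $\theta$ be any random variable independent of the innovations. Every code that meets the source power constraint satisfies*
$$
I(\theta;y^N)\le-N\log\xi-\frac\mu2\,E\|x-\bar x\|^2+O(1), \tag{7}
$$
*where the $O(1)$ term does not depend on the code or on the relay powers.*

*Proof.* Note that $\Phi(\xi)>0$, because $\Phi(0)=1$ and $\Phi$ has no zero on $[0,1]$. Let $\mathbf g$ be the column of the $g_i$ and $\mathbf B$ the row of the $B_i$. Put $e=x-\bar x$. In this proof, set $e$ and $\boldsymbol\epsilon=(\epsilon_i)$ to zero outside $[1,N]$, and take norms in $\ell^2(\mathbb Z)$. A rational function without poles on the unit circle acts on this space through its Laurent series there.

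*Step 1: the enhanced output.* Define
$$
\mathbf o=(\mathbf I+\mathbf g\mathbf B)\boldsymbol\epsilon+\mathbf g e .
$$
On $[1,N]$ we have $o_i=g_ix+\epsilon_i=g_i(x+w_i)$, so $\mathbf o^N$ determines $y^N$. Also, $\theta$ and $\mathbf o^{k-1}$ determine $x^k$. Hence
$$
I(\theta;y^N)\le I(\theta;\mathbf o^N)=h(\mathbf o^N)-h(\boldsymbol\epsilon^N). \tag{8}
$$

*Step 2: causal whitening.* We have $(\mathbf I+\mathbf g\mathbf B)^{-1}=\mathbf I-\mathbf g\mathbf B/F$. By (6), its only singularity in the closed disc is a simple pole at $\xi$. The columns of the residue are multiples of $\mathbf g(\xi)$. Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf g(\xi)$. Then
$$
\boldsymbol\Psi=\Big(\mathbf I-\boldsymbol\Pi+\frac{D-\xi}{1-\xi D}\,\boldsymbol\Pi\Big)\Big(\mathbf I-\frac{\mathbf g\mathbf B}{F}\Big)
$$
is stable. Its first factor is unitary on the circle, and $|\det\boldsymbol\Psi(0)|=\xi$.

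Put $\mathbf q=\boldsymbol\Psi\mathbf o$. Causality gives $h(\mathbf q^N)=h(\mathbf o^N)+N\log\xi$. Parseval's identity gives
$$
\|\mathbf q^N\|^2\le\|\mathbf q\|^2=\|\boldsymbol\epsilon+(\mathbf g/F)e\|^2 .
$$
Comparison with the standard Gaussian density gives
$$
h(\mathbf q^N)\le h(\boldsymbol\epsilon^N)+\tfrac12\big(E\|\mathbf q^N\|^2-E\|\boldsymbol\epsilon\|^2\big).
$$
Combining these with (8),
$$
I(\theta;y^N)\le-N\log\xi+\sum_iE\langle\epsilon_i,(g_i/F)e\rangle+\tfrac12E\|(\mathbf g/F)e\|^2 . \tag{9}
$$

*Step 3: the linear term.* Let
$$
\lambda=\frac{1-\xi^2}{\rho\,\Phi(\xi)}=\frac{\xi^2\Gamma}{\Phi(\xi)}>0 .
$$
By (6), the residue of $D^{d_i}g_i/F$ at $\xi$ is $-\xi(1-\xi^2)c_i/\Phi(\xi)$. By (5), the function $\lambda D^{d_i}B_i^*=-\lambda\rho\xi c_i/(D-\xi)$ has the same residue. Therefore
$$
g_i/F=\lambda B_i^*+D^{-d_i}J_i\qquad\text{with }J_i\text{ stable}.
$$
The sample $(D^{-d_i}J_ie)[k]$ involves $e$ only up to time $k+d_i$. Both $x$ and $\bar x$ satisfy (2), so this sample is independent of $\epsilon_i[k]$. The sum in (9) thus equals
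$$
\lambda\sum_iE\langle B_i\epsilon_i,e\rangle=\lambda E\langle\bar x,e\rangle .
$$

*Step 4: the quadratic term.* On the circle, $|F|=|\Phi|/\xi$. Hence
$$
\lambda-\frac{\sum_i|g_i|^2}{|F|^2}=\frac{\xi^2M}{\Phi(\xi)|\Phi|^2}\ge\mu .
$$
The last two terms of (9) together are therefore at most
$$
\lambda E\langle\bar x,e\rangle+\frac{\lambda-\mu}2E\|e\|^2
=\frac\lambda2\sum_{k=1}^N\big(Ex[k]^2-E\bar x[k]^2\big)-\frac\mu2E\|e\|^2 .
$$
By the power constraint, the sum is at most $\sum_{k\ge1}(\rho-E\bar x[k]^2)$, which is finite. ∎

**Theorem 1.** *If (3) has an admissible solution $\xi$, then $C_{\rm FB}(\boldsymbol\gamma)\le-\log\xi$ for all $\boldsymbol\gamma$. Equality holds whenever $\gamma_i\ge\gamma_i^*$ for all $i$, and is achieved by SK coding with the relay filters (5).*

*Proof.* The upper bound follows from Lemma 2 and Fano's inequality. For the lower bound, use the filters (5) and $B=B_0g_0$ in Lemma 1. Then $BT_i=B_ig_i$, so $B\nu=\bar x$ and $1+KB=F$. By (6), $F(\xi)=0$. ∎

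*Remark 1.* Property (2) survives if the relays also receive the destination's past outputs. Under the hypotheses for equality in Theorem 1, this extra feedback does not increase the capacity.

### C. The Critical Relay Powers

A nonlinear relay might hope to reach the same rate with less power, for example by a modulo operation. The next theorem rules this out. Its proof splices two runs of the code, in the spirit of the cut-and-paste argument of communication complexity [14].

**Theorem 2.** *Let $\xi$ be strictly admissible. Then $C_{\rm FB}(\boldsymbol\gamma)=-\log\xi$ if and only if $\gamma_i\ge\gamma_i^*$ for every $i$. Moreover, if a sequence of codes achieves $-\log\xi$ while relay $i$ uses a fixed stable filter, then that filter is $H_i$.*

*Proof.* Theorem 1 gives sufficiency. Conversely, suppose that $-\log\xi$ is achievable. Then there are codes with $N\to\infty$ and $I(\theta;y^N)\ge-N\log\xi-o(N)$. Since $\mu>0$, Lemma 2 shows that $e=x-\bar x$ satisfies
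$$
E\|e\|^2=o(N). \tag{10}
$$
All signals in the network have expected energy $O(N)$.

*Step 1: decorrelated signals.* Call a signal $f$ *decorrelated* if $E\|f\|^2=O(N)$ and, for every node $i$ and every fixed integer $p$,
$$
\sum_{k=1}^N\big|E\,f[k]\epsilon_i[k-p]\big|=o(N). \tag{11}
$$
The sum is $O(N)$ uniformly in $p$, by Cauchy–Schwarz. Dominated convergence therefore gives two facts. Stable filters preserve decorrelation, and a decorrelated $f$ satisfies $E\langle f,J\epsilon_i\rangle=o(N)$ for every stable $J$.

Also, if $E\|f\|^2=O(N)$ and $D^df$ is decorrelated, then so is $f$, because its last $d$ samples contribute $O(\sqrt N)$ to (11). By (10), $e$ is decorrelated.

*Step 2: splitting the error among the nodes.* Let $\Delta_j=v_j-H_ju_j$. Unrolling (1) gives
$$
y=Kx+\nu+\sum_{j\ge1}T_{\pi(j)}\Delta_j .
$$
With $B=B_0g_0$ we have $\bar x=B\nu$, so
$$
e=\big[x-B(y-Kx)\big]+\sum_{j\ge1}\phi_j,\qquad \phi_j=BT_{\pi(j)}\Delta_j . \tag{12}
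$$
The bracket is a causal function of $(\theta,u_0)$. Each $\phi_j$ is a causal function of $u_j$ alone. We claim that every $\phi_j$ is decorrelated. For $p<0$, the sum in (11) vanishes. Fix $j\geq1$, $p\ge0$ and $L=p+1$.

*Step 3: splicing.* For $L\le k\le N$, let $\mathcal F$ be generated by $\theta$ and all innovations up to time $k-L$. Let $U_i$ be the restriction of $u_i$ to the window $(k-L,k]$. Given $\mathcal F$, the vector $U=(U_i)$ has density
$$
\prod_i\alpha_i\exp\!\big(-\tfrac12\|\mathcal E_i(U)\|^2\big),\qquad \alpha_i=\big(g_i(0)^2/2\pi\big)^{L/2}.
$$
Here $\mathcal E_i(U)$ is the window of $g_i\big(u_i-x-\sum_{\pi(j')=i}v_{j'}\big)$, with the transmitted signals computed from $U$ and $\mathcal F$ by the encoders.

Given $\theta$ and the full past, the current samples of the $u_i$ are independent Gaussians with variances $g_i(0)^{-2}$. By the chain rule, any subcollection of the $U_i$ therefore has conditional density at most the product of its $\alpha_i$.

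Generate a second continuation $U'$ from $\mathcal F$ using fresh innovations. Let $\tilde U$ be $U$ with $U_j$ replaced by $U_j'$. Its conditional density is a product of two marginals, so it is at most $\prod_i\alpha_i$. The relative entropy of the law of $\tilde U$ from that of $U$, given $\mathcal F$, is thus at most $\frac12\sum_iE\|\mathcal E_i(\tilde U)\|^2$.

The replacement changes $\mathcal E_j$ by $g_j(u_j'-u_j)$ and $\mathcal E_{\pi(j)}$ by $g_{\pi(j)}(v_j-v_j')$. It changes no other $\mathcal E_i$, and both differences vanish before the window. So the relative entropy is at most a constant times
$$
\sum_{k-L<l\le k}\big(1+Eu_j[l]^2+Ev_j[l]^2\big).
$$
Now choose $k$ uniformly from $\{L,\dots,N\}$. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the joint laws of $k$, the past and the window, for $U$ and $\tilde U$ respectively. Averaging shows that $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)$ is bounded as $N\to\infty$.

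*Step 4: the two continuations agree.* For every event $\mathcal A$, data processing gives
$$
\tilde{\mathbb P}(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2 .
$$
By (10), the right side of (12) at time $k$ tends to zero in $\mathbb P$-probability. It therefore also does so in $\tilde{\mathbb P}$-probability. Its values at $U$ and $\tilde U$ differ by exactly $\phi_j[k]-\phi_j'[k]$, so this difference tends to zero in probability. It is bounded in $L^2$, so it tends to zero in $L^{3/2}$.

For each $k$, the innovation $\epsilon_i[k-p]$ is independent of $(\mathcal F,U')$. Hence
$$
E\,\phi_j[k]\epsilon_i[k-p]=E\,(\phi_j[k]-\phi_j'[k])\,\epsilon_i[k-p].
$$
Averaging absolute values over $k$ and applying Hölder's inequality proves (11) for $\phi_j$. The times $k<L$ contribute only $O(\sqrt N)$.

*Step 5: conclusion.* The filter $BT_{\pi(j)}=B_{\pi(j)}g_{\pi(j)}$ is $D^{d_j}$ times a stable filter with a stable inverse. By Step 1, $\Delta_j$ is decorrelated. The differences $v_i-\bar v_i$ and $u_i-\bar u_i$ are sums of stable filters applied to $e$ and the $\Delta_j$, so they are decorrelated too. Consequently $E\langle\bar v_i,v_i-\bar v_i\rangle=o(N)$, and
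$$
N\gamma_i\rho\ \ge\ E\|v_i\|^2=N\gamma_i^*\rho+E\|v_i-\bar v_i\|^2+o(N).
$$
This gives $\gamma_i\ge\gamma_i^*$.

Finally, suppose that relay $i$ uses the fixed filter $H'$. Then $\Delta_i=(H'-H_i)u_i$, so $(H'-H_i)\bar u_i$ is decorrelated. This signal is itself a sum of stable filters applied to the innovations, so (11) forces all those filters to vanish. Since $\bar u_i$ has a nonzero response to $\epsilon_i$, we obtain $H'=H_i$. ∎

## IV. Specialized Results

The following factorization makes admissibility easy to check. Let $P$ be a real polynomial, without zeros in the closed disc, such that every $Pg_i$ is a polynomial.

**Lemma 3.** *For $\xi\in(0,1]$, the quantities in (4) satisfy*
$$
PP^*M=(\xi+\xi^{-1}-D-D^{-1})\,Q ,
$$
*where $Q$ is a polynomial in $D+D^{-1}$ of bounded degree whose coefficients are continuous in $\xi$. In particular, for $\xi<1$, the functions $M$ and $Q$ have the same sign on the circle.*

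*Proof.* The function $P\Phi$ is a polynomial. So $PP^*M$ is a polynomial in $D+D^{-1}$, with coefficients continuous in $\xi$. From (4),
$$
\Phi-G=\xi(1-\xi D)\frac{G-1}{D-\xi}.
$$
For $\xi<1$, it follows that
$$
\Gamma\,(P\Phi)(1/\xi)=\Gamma\,(PG)(1/\xi)=\sum_ig_i(\xi)\,(Pg_i)(1/\xi).
$$
Thus $PP^*M$ vanishes at $D=\xi$. This extends to $\xi=1$ by continuity, and polynomial division completes the proof. ∎

### A. One Relay with MA(1) Noise at Both Receivers

Let $m=1$, $0<a<1$, $\sigma>0$, and
$$
w_0=(1-aD)\epsilon_0,\qquad w_1=\sigma(1-aD)\epsilon_1 .
$$
Put $s=1/\sigma^2$ and $t=a(1+\sigma^2)$. Equation (3) becomes
$$
\rho\,\xi^2(1+s\xi^2)=(1-\xi^2)(1-a\xi)^2, \tag{13}
$$
which has a unique root in $(0,1)$ by monotonicity.

**Theorem 3.** *For this channel, let $\xi$ solve (13), and let*
$$
\gamma^*=s^2\xi^2\Big(1+\frac{\sigma^2(1+a^2)}\rho\Big).
$$

*(i) If $\xi^{-1}-\xi\le t$, then $C_{\rm FB}(\gamma)=-\log\xi$ for all $\gamma\ge\gamma^*$, and the relay $v_1[k]=s\xi\,u_1[k-1]$ achieves it. If $\xi^{-1}-\xi<t$, then also $C_{\rm FB}(\gamma)<-\log\xi$ for all $\gamma<\gamma^*$.*

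*(ii) If $\xi^{-1}-\xi>t$, then*
$$
\lim_{\gamma\to\infty}C_{\rm FB}(\gamma)=R_\infty:=\tfrac12\log\big(1+(1+s)\rho+at\big)>-\log\xi ,
$$
*and SK coding with FIR relay filters approaches this limit.*

*Proof of (i).* Here $H_1=s\xi D$, and (4) gives
$$
G=\frac{(1-a\xi)(1+s\xi D)}{(1+s\xi^2)(1-aD)},\qquad \Phi=\frac{1+bD}{1-aD},
$$
where
$$
b=\frac{(1-\xi^2)(s\xi+a)}{1+s\xi^2}-a=\frac{s\xi^2}{1+s\xi^2}\,(\xi^{-1}-\xi-t). \tag{14}
$$
Under the hypothesis, $-a<b\le0$, so $\Phi$ has no zero in the closed disc. With $P=1-aD$, the function $PP^*M$ equals $\Gamma(1+bD)(1+b/D)$ minus a constant. Comparing coefficients of $D$ in Lemma 3 gives $Q=-\Gamma b$. Hence $\xi$ is admissible, and strictly so if $b<0$.

The sample $\bar x[k]$ involves $\epsilon_1$ only up to time $k-2$, so it is independent of $w_1[k]$. The limiting variance of $\bar v_1$ is therefore $s^2\xi^2(\rho+\sigma^2(1+a^2))$. Theorems 1 and 2 now apply. ∎

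*Proof of (ii).* We begin with the upper bound. Put $x'=x-a\sigma D\epsilon_1$. Then
$$
x+w_1=x'+\sigma\epsilon_1,\qquad w_0-w_1=(1-aD)(\epsilon_0-\sigma\epsilon_1).
$$
So the pair $(x+w_0,x+w_1)$ is causally equivalent to $(x'+\epsilon_0,\,x'+\sigma\epsilon_1)$. The latter is a white-noise channel whose input $x'[k]$ is determined by $\theta$ and its past outputs. By (2), $x[k]$ is independent of $\epsilon_1[k-1]$, so $E\|x'\|^2\le N(\rho+a^2\sigma^2)$. The chain rule, the Gaussian entropy bound and concavity give
$$
I(\theta;y^N)\le\sum_k\tfrac12\log\big(1+(1+s)Ex'[k]^2\big)\le NR_\infty .
$$
Eliminating $\rho$ by (13) gives the identity
$$
e^{2R_\infty}-\xi^{-2}=\frac{s\,(\xi^{-1}-\xi-t)^2}{1+s\xi^2}>0 .
$$

For achievability, let $\zeta=e^{-R_\infty}<\xi$ and $\kappa=t/(\zeta^{-1}-\zeta)\in(0,1)$. Define on the open disc
$$
S=D\,\kappa^{(1-D)/(1+D)},\qquad A=\frac{1-S/\zeta}{1-\zeta S}.
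$$
We need three properties of $A$.

1. The function $A-1=-(\zeta^{-1}-\zeta)S/(1-\zeta S)=-tD+\cdots$ vanishes only at $0$.

2. The function $\zeta A$ is inner, since it is a disc automorphism applied to the inner function $S$. An inner function is a Blaschke product times a singular factor. The measure of that factor is carried by the boundary points where the function has no analytic continuation, and a point mass forces radial limit zero [15, Ch. II]. The only such point here is $-1$, where the radial limit is $\zeta\ne0$. So $\zeta A$ is a Blaschke product, and the moduli of its zeros have product $\zeta A(0)=\zeta$.

3. The zeros of $A$ are simple. Indeed, $S'=0$ requires $D+D^{-1}=2\log\kappa-2<-2$. Then $D$ is real and negative, so $S<0$, whereas $S=\zeta$ at a zero of $A$.

For $0<r<1$, let $A_r(D)=A(rD)$, and choose
$$
H=s\Big(1+\frac{rtD}{A_r-1}\Big),\qquad B=\frac{A_r-1}{(1+s)(1-aD)} .
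$$
By the first property, both filters are stable and strictly causal. With $\nu=w_0+Hw_1$, and using $st=a(1+s)$, we find
$$
B\nu=\frac{(A_r-1)\epsilon_0+\sqrt s\,(A_r-1+rtD)\epsilon_1}{1+s},\qquad
1+(1+H)B=\frac{A_r-(1-r)aD}{1-aD}.
$$
The squared coefficients of $A-1$ sum to $\zeta^{-2}-1$. As $r\uparrow1$, the limiting variance of $B\nu$ therefore increases strictly to
$$
\frac{(1+s)(\zeta^{-2}-1)-st^2}{(1+s)^2}=\rho .
$$
Meanwhile, $1+(1+H)B$ converges locally uniformly to $A/(1-aD)$. By Hurwitz's theorem, it has distinct zeros arbitrarily close to any given finite, conjugation-closed set of zeros of $A$. For fixed $r$, both these zeros and the strict power inequality persist when $H$ is truncated to a long enough FIR filter. That filter uses finite relay power. Lemma 1 and the second property give rates approaching $-\log\zeta=R_\infty$. ∎

*Remark 2.* In our normalization, the rate of [1, Lemma 2] with tap $h_1$ is $-\log\xi_0$, where
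$$
\rho\,\xi_0^2\,\frac{(1+\psi h_1\xi_0)^2}{1+\sigma^2h_1^2}=(1-\xi_0^2)(1-\psi a\xi_0)^2,\qquad \psi=\operatorname{sgn}(h_1+a).
$$
By Cauchy–Schwarz, $\xi_0\ge\xi$, with equality at $h_1=s\xi$. That lemma requires $|h_1|\le1$, which this tap satisfies whenever $\sigma\ge1$. Thus, for $\sigma\geq1$, the bound of [1, Lemma 2] equals the capacity at all large relay powers if and only if $\xi^{-1}-\xi\le t$.

For $a=3/4$, $\sigma=1$ and $\rho=15/16$, we get $\xi=1/2$, $\xi^{-1}-\xi=t=3/2$ and $\gamma^*=2/3$. Scaling all signals by $4/5$ gives the one-bit example of Section I.

### B. Memory at the Relay Only

The numerical study of noise memory in [1] uses white noise at the destination and MA(1) noise at the relay. Accordingly, take $w_0=\epsilon_0$ and $w_1=\sigma(1-aD)\epsilon_1$, with $0<a<1$ and $s=1/\sigma^2$.

**Corollary 1.** *Let $\xi\in(0,1)$ solve*
$$
\rho\,\xi^2\Big(1+\frac{s\xi^2}{(1-a\xi)^2}\Big)=1-\xi^2,
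\qquad\text{and suppose that}\qquad
\xi^{-1}-\xi+\frac{a\rho\xi^2}{1-a\xi}<a .
$$
*Then $C_{\rm FB}(\gamma)=-\log\xi$ exactly when $\gamma\ge\gamma_1^*$. This rate is achieved by the one-pole filter*
$$
H_1=\frac{s\xi}{1-a\xi}\cdot\frac{D}{1-aD},
$$
*and by no fixed FIR filter.*

*Proof.* Here $c_1^2=s\xi^2/(1-a\xi)^2$ and $\Gamma=1+c_1^2$. From (4),
$$
\Phi=\frac{1-(a-\eta)D}{1-aD},\qquad \eta=(\xi^{-1}-\xi)\frac{c_1^2}\Gamma=\rho\xi c_1^2 .
$$
The hypothesis gives $0<\eta<a$, so $\Phi$ has no zero in the closed disc. Comparing coefficients of $D$ in Lemma 3, with $P=1-aD$, gives
$$
Q=\Gamma(a-\eta)-a\Phi(\xi)=c_1^2\Big(a-(\xi^{-1}-\xi)-\frac{a\rho\xi^2}{1-a\xi}\Big)>0 .
$$
Theorems 1 and 2 now apply. ∎

Up to the mirror symmetry, the choice $a=1/\sqrt3$, $\sigma^2=3/4$ has the spectrum of the case $\chi=0.5$ in [1]. At $\xi=0.8$, which corresponds to $\rho\approx0.1425$, the hypothesis holds. For $\gamma\ge\gamma_1^*$ the capacity is then $\log1.25\approx0.223$ nats, against about $0.067$ nats without the relay. The value $\rho=1$ simulated in [1] lies outside the range of the corollary.

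### C. Trees with Many Relays

The next result places no restriction on the number of relays, the depth of the tree or the ARMA orders of the relay noises.

**Corollary 2.** *Equation (3) has a strictly admissible solution, so that Theorems 1 and 2 apply, in each of the following cases.*

*(i) The function $\Lambda(\omega)=\sum_i|g_i(e^{\mathrm j\omega})|^2$ attains its maximum on $[-\pi,\pi]$ only at $0$, it satisfies $\Lambda''(0)<0$, and $\rho$ is sufficiently small.*

*(ii) The destination noise is $(1-aD)\epsilon_0$ with $0<a<1$, the power $\rho>0$ is arbitrary, and $g_i=\delta\tilde g_i$ for $i\ge1$, with the $\tilde g_i$ fixed and $\delta>0$ sufficiently small.*

*Proof.* (i) At $\xi=1$ we have $\Phi=1$ and $M=\Lambda(0)-\Lambda(\omega)$. Thus
$$
Q=|P|^2\,\frac{\Lambda(0)-\Lambda(\omega)}{2-2\cos\omega},
$$
which is positive on the whole circle, including $\omega=0$. By Lemma 3 and continuity, $Q$ remains positive and $\Phi$ remains zero-free for $\xi$ near $1$. For small $\rho$, equation (3) has a solution in that range.

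(ii) At $\delta=0$, the computation of Section IV-A applies with $s=0$. The first expression in (14) gives $b=-a\xi^2$, so $\Phi$ is zero-free and $M>0$. The difference of the two sides of (3) changes sign at this root, so a nearby root exists for small $\delta$. Both strict conditions persist by continuity. ∎

## V. Noisy Channel Output Feedback

Suppose, as in [1], that the source observes $y+n$ with unit delay, where $n$ is independent white Gaussian noise of variance $\sigma_n^2>0$. The penalty in (7) then gives a loss that no amount of relay power can recover.

**Proposition 1.** *If $\xi$ is strictly admissible, then at any relay powers, every rate achievable with this noisy feedback is at most*
$$
-\log\xi-\frac\mu2\,(\rho\xi c_0)^2\,\frac{g_0(0)^2\sigma_n^2}{1+g_0(0)^2\sigma_n^2}.
$$

*Proof.* Apply Lemma 2 with $(\theta,n^N)$ in place of $\theta$. For $k\ge2$, condition on the message and on all noises up to time $k-2$. The remaining randomness in $x[k]$ enters only through $\epsilon_0[k-1]+g_0(0)n[k-1]$. By (5), $\bar x[k]$ equals $-\rho\xi c_0\,\epsilon_0[k-1]$ plus a known quantity. The Gaussian minimum mean-square error formula gives
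$$
E(x[k]-\bar x[k])^2\ge(\rho\xi c_0)^2\,\frac{g_0(0)^2\sigma_n^2}{1+g_0(0)^2\sigma_n^2}.
$$
Substitute this into (7) and use Fano's inequality. ∎

## VI. Concluding Remarks

For admissible tree networks with enough relay power, filter-and-forward relaying with SK coding is optimal among all codes. Under strict admissibility, each relay has an exact critical power. Once all relays reach their critical powers, further power is useless, and a shortfall at one relay cannot be made up at another.

Several cases remain open. We have not determined the capacity below the critical powers, or whether the limit in Theorem 3(ii) can be reached at finite power. The all-white three-terminal channel is not admissible, since (14) gives $b>0$ when $a=0$. Finally, our model requires every relay to hear the source, so it excludes the series network of [1].

## References

[1] M. Agrawal, D. J. Love and V. Balakrishnan, "Communicating over filter-and-forward relay networks with channel output feedback," arXiv:1305.4403.

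[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[3] S. Butman, "A general formulation of linear feedback communication systems with solutions," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[4] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069.

[6] O. Sabag, V. Kostina and B. Hassibi, "Feedback capacity of Gaussian channels with memory," arXiv:2207.10580.

[7] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[8] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

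[9] A. El Gamal, N. Hassanpour and J. Mammen, "Relay networks with delays," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[10] L. Zhang, J. Jiang, A. J. Goldsmith and S. Cui, "Study of Gaussian relay channels with correlated noises," arXiv:1002.3192.

[11] Y. Gabbai and S. I. Bross, "Achievable rates for the discrete memoryless relay channel with partial feedback configurations," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] S. I. Bross and M. A. Wigger, "On the relay channel with receiver–transmitter feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.
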